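# LLM Evaluation without Exact Low Rank: Invisible Perturbations and the Limits of Efficient Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Simchi-Levi and Sun showed that $n$ pairwise comparisons of large language models support inference at rate $\sqrt{d/n}$ on a $d\times d$ score matrix of exactly low rank. We determine how far exactness can be relaxed. The Bradley–Terry–Luce scores lie within $\delta$, entrywise, of a bounded incoherent matrix with $r$ strong factors. The design is known and uniform up to constants, and $d\le n\le d^2$. The target is an entry or contrast of the best rank-$r$ approximation and satisfies an explicit nondegeneracy condition. If the scores in each category are spread out, and $\delta\ge\sqrt{d/n}$ is polynomially small in $d$, the minimax error has order
$$\sqrt{d/n}+\min\{\delta^2,\ d^{3/2}/n\}.$$
For fixed $\delta$, uniformly consistent estimation is impossible when $n=O(d^{3/2})$. The cause is a random perturbation that shifts the mean scores but preserves every mean win probability. When $\sqrt{d/n}\ll\delta\ll(d/n)^{1/4}$ we find the exact local minimax variance. Its formula agrees with the low-rank efficiency bound for all targets if and only if the information operator commutes with the tangent projector. For a model's average score over categories, with spread scores and $d^{3/2}\ll n\ll d^2$, there is no $\delta^2$ floor, and the exact variance rises in steps as $\delta$ grows.

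## 1. Introduction

Public leaderboards for large language models (LLMs) are built from votes between two responses (Chiang et al., 2024). Let $T_{a,u}$ be the score of model $a$ in task category $u$. In the Bradley–Terry–Luce (BTL) model, $a$ beats $b$ with probability $\sigma(T_{a,u}-T_{b,u})$, where $\sigma$ is the logistic function. With many models and categories, most cells receive no votes, so information must be pooled.

Li, Simchi-Levi and Sun (2026a), henceforth LSS, pool through low rank. They derive an efficiency bound $V_{\rm eff}$ and, given an accurate initial estimator, obtain Gaussian limits from $d\,\mathrm{polylog}(d)$ votes. Their theory assumes exact low rank. In their own data, three factors explain about 95% of the squared Frobenius norm. This raises our question:

*How far from low rank can the scores be before no estimator attains these guarantees, and what accuracy is possible beyond that point?*

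A one-step correction leaves a bias of order $\delta^2$ when the departure has size $\delta$. One might expect to remove it. Each model meets opponents of many strengths, so its win-rate curve seems to separate the mean of its score error from the variance. We show that this fails, because the errors of the opponents can cancel the evidence exactly.

### 1.1. Our contributions

We describe the results for $d\times d$ matrices with $d\le n\le d^2$, under the assumptions of Section 2. These include a known, nearly uniform design and a nondegenerate target.

**A sharp tolerance for misspecification.** For $d\ll n\ll d^2$, the rate $\sqrt{d/n}$ is attainable if and only if $\delta=O((d/n)^{1/4})$ (Corollary 3.5). For fixed $\delta$, no estimator is uniformly consistent with $O(d^{3/2})$ votes (Theorem 3.4).

**The minimax rate beyond the tolerance.** We construct a matching estimator when the scores are spread out and $\delta$ is polynomially small (Corollary 4.3). For such $\delta\ge d^{-1/4}$, the picture is as follows.

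| Number of votes | Local minimax root mean squared error |
|---|---|
| $d/\delta^2\ll n\ll d/\delta^4$ | $(1+o(1))\sqrt{V_{\rm rob}/n}$ |
| $d/\delta^4\le n\le d^{3/2}/\delta^2$ | $\asymp\delta^2$ |
| $d^{3/2}/\delta^2\le n\le d^2$ | $\asymp d^{3/2}/n$ |

For example, at $\delta=d^{-1/20}$, going from $d^{1.2}$ to $d^{1.6}$ votes gains only a constant factor.

**A statistical cost of non-commutativity.** In LSS, the failure of the information operator to commute with the tangent projector is an obstacle in the proofs. Here it produces the gap between $V_{\rm eff}$ and the minimax variance $V_{\rm rob}$. Their ratio can be exponential in the score range (Section 3.1).

**Leaderboard averages.** For a model's average score, with spread scores and $d^{3/2}\ll n\ll d^2$, the floor disappears. The exact variance is an explicit quantity $V_J$ when $\delta^{J+1}\ll\sqrt{d/n}\ll\delta^J$ (Theorem 5.2).

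### 1.2. Closely related literature

**Low-rank inference.** Xia and Yuan (2021), Ma and Xia (2024), LSS and their ranking sequel (2026b) assume exact low rank. Chernozhukov et al. (2023) allow approximation errors that are negligible for inference. Negahban et al. (2018) treat approximately low-rank comparison models in Frobenius loss. We know of no earlier matching bounds for entrywise inference from comparisons when misspecification dominates.

**Misspecification and heterogeneity.** Armstrong and Kolesár (2021) study minimax inference over shrinking neighborhoods of a model. Frauen et al. (2026) derive influence functions for BTL projection parameters. Theorem 3.1 is in this tradition. Aiyer and Shao (2026) use polynomial approximation of the logit to show that ranking under heterogeneity needs repeated comparisons. Beyhum et al. (2026) approximately invert mixing operators in panel models.

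**Borrowed tools.** The gamma–beta identity in Section 3.2 is classical. Other random effects that preserve logistic marginals appear in Lancaster and Quade (1983) and Wang and Louis (2003). We use the mixture method of Ingster and Suslina (2003), and moment matching by Gauss quadrature as in Wu and Yang (2020). Our estimator draws on higher-order debiasing (Robins et al., 2008; Mackey et al., 2018) and subspace iteration.

### 1.3. Organization

Section 2 gives the model, Section 3 the lower bounds and Section 4 the matching estimator. Section 5 treats an unknown center and leaderboard averages. The appendices contain the proofs.

## 2. Model setting

There are $d_1$ models and $d_2\ge d_1$ categories. Put $d^\star=d_1d_2$. Scores lie in $\mathcal H=\{T\in\mathbb R^{d_1\times d_2}:\mathbf 1^\top T=0\}$. We observe $n$ independent pairs $(X,Y)$, where
$$X=(e_a-e_b)e_u^\top\ \text{ with probability }\pi_{ab,u}\quad(a<b),\qquad Y\mid X\sim\mathrm{Bernoulli}(\sigma(\langle T,X\rangle)).$$
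Set $\pi_{ba,u}=\pi_{ab,u}$ and $I=\sigma'$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the Euclidean or operator norm. The product $\circ$, and powers and exponentials of vectors, are entrywise.

**Assumption 2.1 (Center, design and target).** The center $T^\star=U\Sigma V^\top$ belongs to the class $\mathcal M$ of rank-$r$ matrices in $\mathcal H$ with
$$\|T^\star\|_\infty\le B,\quad \Sigma_{rr}\ge c_0\sqrt{d^\star},\quad \max_a\|U^\top e_a\|^2\le\frac{\mu r}{d_1},\quad\max_u\|V^\top e_u\|^2\le\frac{\mu r}{d_2}.$$
The design is known, $c_p\le d_2\binom{d_1}2\pi_{ab,u}\le C_p$, and $d_2\le n\le d^\star$. The target direction satisfies $\|\Gamma\|_1\le C_\psi$.

This assumption is in force throughout. The true matrix may have full rank and lies in
$$\mathcal B(\delta)=\{T\in\mathcal H:\|T-T^\star\|_\infty\le\delta\}.$$
A single cell has $O(1)$ expected votes, so its own deviation cannot be learned. We therefore target the best rank-$r$ approximation $[T]_r$ in Frobenius norm:
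$$\psi(T)=\langle\Gamma,[T]_r\rangle,\qquad \mathcal R_n(\delta)^2=\inf_{\hat\psi}\sup_{T\in\mathcal B(\delta)}\mathbb E_T(\hat\psi-\psi(T))^2 .$$
This target does not depend on the design, and it is the target of LSS when $T$ has rank $r$. Estimators may use $T^\star$, which strengthens the lower bounds. Section 5.1 removes this knowledge from the upper bound on the rate.

Constants $c,C$ depend only on the constants in the assumptions invoked. We always take $\delta\le\delta_0$, a sufficiently small constant of the same kind, so that $[T]_r$ is unique. The two noise scales are
$$\varepsilon_n=\sqrt{d_2/n},\qquad\zeta_n=d_2\sqrt{d_1}/n,\qquad\text{with}\quad d_1^{-1/2}\le\varepsilon_n\le\zeta_n .$$

As in LSS, the projector onto the centered tangent space $\mathbb T$ and the information operator are
$$P_{\mathbb T}M=P_UM+(\mathrm{Id}-\mathbf 1\mathbf 1^\top/d_1-P_U)MP_V,\qquad GM=\mathbb E[I(\langle T^\star,X\rangle)\langle M,X\rangle X].$$
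Write $g=P_{\mathbb T}\Gamma$. Their efficiency bound is $V_{\rm eff}=\langle g,(P_{\mathbb T}GP_{\mathbb T})^+g\rangle$. Following them, call $\Gamma$ *aligned* if $\|g\|_F^2\ge c/d_1$.

**Assumption 2.2 (Exposed target).** For some category $u$ and some choice of sign, the columns $\gamma=\Gamma e_u$ and $s=T^\star e_u$ satisfy
$$|\gamma^\top P_U\exp(\pm s)|\ge c_{\rm ex}>0 .$$

An exposed target is aligned, since $\|g\|_F\ge\|P_U\gamma\|\ge c_{\rm ex}e^{-B}/\sqrt{d_1}$.

**Example 2.3 (Scores and gaps).** Because $s$ is centered and $P_Us=s$,
$$\langle s,P_U\exp(s)\rangle=\sum_as_a(e^{s_a}-1)\ge e^{-B}\|s\|^2 .$$
In rank one, $P_U=ss^\top/\|s\|^2$ whenever $s\ne0$. Hence every score or within-category gap whose value is bounded away from zero is exposed. In any rank, suppose $\|s\|^2\ge cd_1$. Then $P_U\exp(s)$ is centered, has bounded entries and has squared norm at least $c'd_1$. So a constant fraction of the scores and of the gaps in that category are exposed.

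## 3. Lower bounds: efficiency, invariance, and the error floor

### 3.1. The efficiency bound under small misspecification

Define
$$H=G^+g,\qquad V_{\rm rob}=\langle g,G^+g\rangle .$$
Here $G$ is inverted before it is restricted to $\mathbb T$.

**Theorem 3.1 (Exact variance).** We have $V_{\rm rob}\le Cd_2$ and
$$\mathcal R_n(\delta)^2\le(1+C\delta)V_{\rm rob}/n+C\delta^4. \tag{3.1}$$
If $\Gamma$ is aligned and $\delta\ge\varepsilon_n$, then $\mathcal R_n(\delta)\ge c\varepsilon_n$. If $\Gamma$ is aligned and $\varepsilon_n\ll\delta\ll\varepsilon_n^{1/2}$, then $\mathcal R_n(\delta)^2=(1+o(1))V_{\rm rob}/n$.

Let $V_{\rm ws}$ be the variance of the score-whitened influence function of LSS, with inverse-probability weights when the design is non-uniform.

**Proposition 3.2 (Comparison of variances).** We have $V_{\rm eff}\le V_{\rm rob}\le V_{\rm ws}$. The first inequality is an equality for every $\Gamma$ if and only if $GP_{\mathbb T}=P_{\mathbb T}G$.

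**Example 3.3 (An exponential gap).** Take $d_1=d_2=d$ even, the uniform design and $T^\star=\theta v^\top$. Let $\theta_1=\theta_2=0$, with the other $\theta_a$ equally split between $\pm1$. Let the $v_u$ be equally split between $1$ and $B>1$.

Then $(e_1-e_2)e_u^\top$ is an eigenvector of $G$, with eigenvalue $\lambda_u$ proportional to $(d-2)I(v_u)+1/2$. For the aligned target $\Gamma=(e_1-e_2)e_1^\top$, the projection $g$ is proportional to $(e_1-e_2)v^\top$ and is an eigenvector of $P_{\mathbb T}GP_{\mathbb T}$. Thus
$$\frac{V_{\rm rob}}{V_{\rm eff}}=\frac{\sum_uv_u^2\lambda_u\,\sum_uv_u^2\lambda_u^{-1}}{(\sum_uv_u^2)^2}\ \longrightarrow\ \frac{\{I(1)+B^2I(B)\}\{I(1)^{-1}+B^2I(B)^{-1}\}}{(1+B^2)^2}$$
as $d\to\infty$. The limit has order $e^B/B^2$ for large $B$.

### 3.2. A perturbation that single comparisons cannot see

Fix a category and let $x_a=e^{s_a}$. For any $\lambda>0$, let $S_a$ be independent gamma variables with shape $\lambda x_a$ and rate $\lambda$. The ratio $S_a/(S_a+S_b)$ has a beta law, so
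$$\mathbb E\,\sigma(\log S_a-\log S_b)=\frac{x_a}{x_a+x_b}=\sigma(s_a-s_b)\qquad\text{for all }a\ne b. \tag{3.2}$$
The random scores reproduce every win probability on average. Their means, however, have moved:
$$\mathbb E\log S_a=s_a-\frac{e^{-s_a}}{2\lambda}+O(\lambda^{-2}).$$

With $\lambda\asymp\delta^{-2}$, fluctuations of size $\delta$ thus hide a shift of size $\delta^2$. Projection onto the leading factors averages out the fluctuations, and Assumption 2.2 says that it retains the shift. Only two votes involving the same model in the same category can reveal the perturbation. A category has about $\zeta_n^{-2}$ such pairs of votes, which explains the scale $\zeta_n$.

### 3.3. The error floor

Gamma variables are unbounded, so the proof uses two bounded versions of (3.2). One is approximate and gives the sharp rate. The other is exact and handles fixed $\delta$.

**Theorem 3.4 (Main lower bound).** Suppose Assumption 2.2 holds.

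1. Let $\delta\ge\varepsilon_n$, and put
$$k=2+\left\lceil\frac{\log(n/d_2)}{\log(1/\delta)}\right\rceil,\qquad f_n=\frac{\min\{\delta^2,\zeta_n\}}k .$$
Then $\mathcal R_n(\delta)\ge c(\varepsilon_n+f_n)$. If $f_n\ge\varepsilon_n$, any interval with coverage $0.95$ throughout $\mathcal B(\delta)$ has length at least $cf_n$ with probability at least $0.7$ under $T^\star$ itself.
2. If $d_1\ge C\delta^{-4}$ and $n\le d_2\sqrt{d_1}/\delta^2$, then $\mathcal R_n(\delta)\ge c\delta^3$.

Since $\mathcal R_n$ is nondecreasing in $\delta$, part 2 rules out uniform consistency for every fixed $\delta$ when $d_1\to\infty$ and $n=O(d_2\sqrt{d_1})$.

**Corollary 3.5 (Sharp tolerance).** Under Assumption 2.2, for $d_2\ll n\ll d^\star$,
$$\mathcal R_n(\delta)=O(\varepsilon_n)\quad\Longleftrightarrow\quad\delta=O(\varepsilon_n^{1/2}).$$

*Proof.* Sufficiency is (3.1). For necessity, suppose $\delta\gg\varepsilon_n^{1/2}$ along a subsequence. Apply Theorem 3.4 at radius $\min\{\delta,\varepsilon_n^{1/4}\}$, where $k\le10$. This gives $\mathcal R_n(\delta)\ge c\min\{\delta^2,\varepsilon_n^{1/2},\zeta_n\}\gg\varepsilon_n$. ∎

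## 4. Higher-order estimation and upper bound analysis

### 4.1. The estimator

Fix an integer $J\ge1$ and a category $u$, which we drop from the notation. Put $z=(T-T^\star)e_u$. Let $p_{ab}$ and $q_{ab}$ be the probabilities that $a$ beats $b$ under $T^\star$ and $T$, and let $I_{ab}=p_{ab}(1-p_{ab})$.

Define polynomials $\varphi_j$ by $\sigma^{(j)}/j!=\sigma(1-\sigma)\varphi_j(\sigma)$. The degree of $\varphi_j$ is exactly $j-1$. Taylor's theorem gives
$$q_{ab}-p_{ab}=I_{ab}\sum_{j=1}^J\varphi_j(p_{ab})(z_a-z_b)^j+O(\delta^{J+1}). \tag{4.1}$$
With $\varphi=(\varphi_1,\dots,\varphi_J)^\top$, set
$$\mathcal G_a=d^\star\sum_{b\ne a}\pi_{ab}I_{ab}\,\varphi(p_{ab})\varphi(p_{ab})^\top .$$
Take weights $w^{(0)}_{ab}=1$ and $w^{(i)}_{ab}=(\mathcal G_a^{-1}\varphi(p_{ab}))_i$ for $1\le i\le J$, and define
$$\rho_i(a)=d^\star\sum_{b\ne a}\pi_{ab}w^{(i)}_{ab}(q_{ab}-p_{ab}). \tag{4.2}$$

Each vector $\rho_i$ has an unbiased estimator that is linear in the votes. For $i\ge1$, $\rho_i$ would equal $z^i+O(\delta^{J+1})$ if the opponents had no errors. Their errors add terms that are linear in $\xi=(z,z^2,\dots,z^J)$. The product $\rho_1\circ\rho_{i-1}$ also approximates $z^i$, but has no such linear contamination. This leads to an equation
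$$\xi=y+\Phi(\xi)+O(\delta^{J+1}), \tag{4.3}$$
derived in Appendix C. Here $y$ has degree at most two in the $\rho_i$, and $\Phi$ is a known polynomial map without constant or linear terms.

**Algorithm 1.** Split the data into a number of folds that depends only on $J$.

1. In each category, iterate (4.3) $J$ times, estimating every factor of every product on its own folds. Add the resulting estimate of $z$ to the corresponding column of $T^\star$, to obtain $\hat T$.
2. Run subspace iteration from $U$ and $V$, with an independent copy of $\hat T$ for each multiplication.
3. Assemble the rank-$r$ matrix in (A.1), clip its entries, and take its inner product with $\Gamma$.

### 4.2. Assumption for the upper-bound analysis

**Assumption 4.1 ($J$-spread scores).** There is a constant $\omega>0$ such that, in each column of $T^\star$, every interval of length $\omega$ contains at most $d_1/(2J)$ scores.

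This excludes fields made of a few tied tiers, and it makes $\mathcal G_a$ well conditioned. For each fixed $J$, it holds when the empirical distribution functions of the columns approach, uniformly, those of laws with a common density bound.

### 4.3. Main error bound

**Theorem 4.2 (Upper bound).** Under Assumption 4.1, $\mathcal R_n(\delta)\le C(\zeta_n+\delta^{J+1})$.

**Corollary 4.3 (Minimax rate).** Under Assumptions 2.2 and 4.1, if $\varepsilon_n\le\delta\le d_1^{-1/(2J+2)}$, then
$$\boxed{\ \mathcal R_n(\delta)\asymp\sqrt{\frac{d_2}n}+\min\Big\{\delta^2,\ \frac{d_2\sqrt{d_1}}n\Big\}.\ }$$

*Proof.* Here $\delta^{J+1}\le\zeta_n$, so (3.1) and Theorem 4.2 give the upper bound. Theorem 3.4 gives the lower bound, because $k\le2J+4$. ∎

### 4.4. Proof outline and technical challenge

Let $\tau=d^\star/n$. Estimating $z_a^j$ from $j$ votes in one cell would cost variance $\tau^j$, which is too large for $j\ge3$. The weights in (4.2) use the variety of opponents to reach every power with only two votes. Each further multiplication in $\Phi$ is by an average over models, which has bounded variance when $\zeta_n\le1$. The covariance therefore stays of order $\tau^2$ while the bias falls to $\delta^{J+1}$.

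## 5. Extensions

### 5.1. Unknown center

**Proposition 5.1.** Under the conditions of Corollary 4.3, if $n\ge d_2\log^2d_2$, the same rate is attained by an estimator that does not use $T^\star$. The bound is uniform over centers in $\mathcal M$ that satisfy Assumption 4.1.

The estimator may use $\delta$ and the constants in the assumptions. We make no claim about its running time.

### 5.2. Leaderboard averages

Consider $\bar\psi(T)=d_2^{-1}\sum_uT_{1,u}$, which involves no projection. Let $\bar{\mathcal R}_n(\delta)$ be its minimax root mean squared error over $\mathcal B(\delta)$. Define
$$v_J(u)=\max_{R\ne0,\ \deg R<J}\frac{(\int_0^1R(p)\,dp)^2}{\sum_{b\ne1}\pi_{1b,u}I_{1b,u}R(p_{1b,u})^2},\qquad V_J=\frac1{d_2^2}\sum_uv_J(u).$$

**Theorem 5.2 (Stepwise efficiency bound).** Fix $J$ and suppose Assumption 4.1 holds. If
$$d_2\sqrt{d_1}\ll n\ll d^\star\qquad\text{and}\qquad\delta^{J+1}\ll\sqrt{d_1/n}\ll\delta^J,$$
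then $\bar{\mathcal R}_n(\delta)^2=(1+o(1))V_J/n$, and $V_J\asymp d_1$.

The sequence $V_J$ is nondecreasing and grows at least exponentially. Indeed, $R(p)=(2p-1)^{2j}$ gives $V_{2j+1}\ge V_1\coth^{4j}(B)/(2j+1)^2$.

We have not determined the rates for unknown designs, tensors of order three or more, or unexposed targets. For fixed $\delta$, we prove that $n\gg d_2\sqrt{d_1}$ is necessary for consistency, but not that it is sufficient.

## References

- Aiyer, S. and Shao, H. (2026). How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795.
- Armstrong, T. and Kolesár, M. (2021). Sensitivity analysis using approximate moment condition models. *Quant. Econ.* 12.
- Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
- Chernozhukov, V., Hansen, C., Liao, Y. and Zhu, Y. (2023). Inference for low-rank models. *Ann. Statist.* 51.
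- Chiang, W.-L. et al. (2024). Chatbot Arena. arXiv:2403.04132.
- Frauen, D., Deviyani, A., van der Schaar, M. and Feuerriegel, S. (2026). Nonparametric LLM evaluation from preference data. arXiv:2601.21816.
- Gill, R. and Levit, B. (1995). Applications of the van Trees inequality. *Bernoulli* 1.
- Golub, G. and Welsch, J. (1969). Calculation of Gauss quadrature rules. *Math. Comp.* 23.
- Ingster, Yu. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Lancaster, J. and Quade, D. (1983). Random effects in paired-comparison experiments using the Bradley–Terry model. *Biometrics* 39.
- Li, J., Simchi-Levi, D. and Sun, W. W. (2026a). LLM evaluation as tensor completion. arXiv:2604.05460.
- Li, J., Simchi-Levi, D. and Sun, W. W. (2026b). Low rank for rank. arXiv:2605.29395.
- Ma, W. and Xia, D. (2024). Statistical inference in tensor completion. arXiv:2410.11225.
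- Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *ICML*.
- McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*.
- Negahban, S., Oh, S., Thekumparampil, K. and Xu, J. (2018). Learning from comparisons and choices. *JMLR* 19.
- Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
- Wang, Z. and Louis, T. (2003). Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function. *Biometrika* 90.
- Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* 12.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.
- Xia, D. and Yuan, M. (2021). Statistical inferences of linear forms for noisy matrix completion. *JRSS B* 83.

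# Supplementary material

## Appendix A. Technical tools

We use three standard results.

- **Wedin (1972).** If $M^\star$ has rank $r$, with $r$th singular value $\lambda$, and $\|M-M^\star\|\le\lambda/4$, then their leading rank-$r$ singular projectors differ by at most $C\|M-M^\star\|/\lambda$.
- **Van Trees (Gill and Levit, 1995).** Consider a smooth positive model on a finite sample space, indexed by $|t|\le t_0$, with Fisher information at most $\mathcal I$. Under the cosine-squared prior, every estimator of $t$ has mean squared error at least $(\mathcal I+10/t_0^2)^{-1}$.
- **McDiarmid (1989).** If $F$ is a function of independent variables with bounded differences $c_a$, then $\mathbb Ee^{F-\mathbb EF}\le\exp(\sum_ac_a^2/8)$.

**Lemma A.1 (Truncated SVD).** Let $T=T^\star+\Delta\in\mathcal B(\delta)$ and $\bar T=T/\sqrt{d^\star}$. For a fixed integer $t\ge0$, put
$$U_t=(\bar T\bar T^\top)^tU,\qquad V_t=(\bar T^\top\bar T)^tV,\qquad M_t=U_t^\top\bar TV_t .$$
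With constants that may depend on $t$, we have $\|M_t^{-1}\|\le C$ and
$$\big\|[T]_r-\sqrt{d^\star}\,(\bar TV_t)M_t^{-1}(\bar T^\top U_t)^\top\big\|_\infty\le C\delta^{2t+2}, \tag{A.1}$$
$$\|[T]_r-T^\star-P_{\mathbb T}\Delta\|_\infty\le C\delta^2. \tag{A.2}$$
If $\Delta$ has only one nonzero column, then
$$\|[T]_r-P_UT\|_\infty\le C\delta/\sqrt{d_1}. \tag{A.3}$$

*Proof.* Write $\bar T=L+N$ with $L=[\bar T]_r=U'\Sigma'V'^\top$. Weyl's inequality gives $\|N\|\le\delta$, and Wedin's theorem gives $\|P_U-P_{U'}\|+\|P_V-P_{V'}\|\le C\delta$. Since
$$N=(T^\star P_V+\Delta)(\mathrm{Id}-P_{V'})/\sqrt{d^\star},$$
its rows have norm at most $C\delta/\sqrt{d_1}$. Hence
$$NV_t=N(N^\top N)^t(\mathrm{Id}-P_{V'})V$$
has rows of norm at most $C\delta^{2t+2}/\sqrt{d_1}$. The symmetric bound holds for $N^\top U_t$, and $\|U_t^\top NV_t\|\le C\delta^{2t+2}$.

The matrix $U_t^\top LV_t=U^\top U'\Sigma'^{\,4t+1}V'^\top V$ has a bounded inverse, so $M_t$ does too. Moreover,
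$$L=(LV_t)(U_t^\top LV_t)^{-1}(U_t^\top L).$$
The rows of $\bar TV_t$ and $\bar T^\top U_t$ have norms at most $C/\sqrt{d_1}$ and $C/\sqrt{d_2}$. Replacing $L$ by $\bar T$ in the three factors proves (A.1).

For $t=0$, the approximation is $(U\Sigma+\Delta V)(\Sigma+U^\top\Delta V)^{-1}(\Sigma V^\top+U^\top\Delta)$. Each factor is perturbed by $O(\delta)$ times its row, operator or column scale. Expanding to first order proves (A.2).

If $\Delta$ has one nonzero column, then $\|TT^\top-T^\star T^{\star\top}\|\le C\delta d_1$, so $\|P_{U'}-P_U\|\le C\delta/d_2$. Since $[T]_r=P_{U'}T$ and the columns of $T$ have norm at most $C\sqrt{d_1}$, (A.3) follows. ∎

The operator $G$ acts on column $u$ as the Laplacian $G_u=\sum_{a<b}\pi_{ab}I_{ab}(e_a-e_b)(e_a-e_b)^\top$.

**Lemma A.2 (Laplacians).** The eigenvalues of $G_u$ on $\mathbf 1^\perp$ have order $1/d^\star$. The induced $\ell_1$, $\ell_2$ and $\ell_\infty$ norms of $G_u^+$ are at most $Cd^\star$.

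*Proof.* All edge weights have order $1/(d_1d^\star)$, which gives the eigenvalues. If $x\perp\mathbf 1$ has largest coordinate $x_a$, then
$$(G_ux)_a\ge\frac c{d_1d^\star}\sum_b(x_a-x_b)=\frac{c\,x_a}{d^\star}.$$
Applying this to $\pm x$ gives the $\ell_\infty$ bound. Symmetry gives the $\ell_1$ bound. ∎

## Appendix B. Proofs for Section 3

### B.1. Proof of Theorem 3.1

Incoherence gives $\|g\|_\infty\le C/d_1$ and $\|g\|_1\le C$. By Lemma A.2,
$$\|H\|_\infty\le Cd_2,\qquad\|H\|_1\le Cd^\star,\qquad V_{\rm rob}\asymp d^\star\|g\|_F^2\le Cd_2 .$$

**Upper bound.** Take
$$\hat\psi=\psi(T^\star)+\frac1n\sum_{i=1}^n\{Y_i-\sigma(\langle T^\star,X_i\rangle)\}\langle H,X_i\rangle .$$
Since $\mathbb E|\langle H,X\rangle|\le C\|H\|_1/d^\star\le C$ and $GH=g$, its mean is $\psi(T^\star)+\langle g,\Delta\rangle+O(\delta^2)$. By (A.2), its bias is $O(\delta^2)$. The conditional second moment of each residual is $(1+O(\delta))I(\langle T^\star,X\rangle)$. This proves (3.1).

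**Lower bound.** Alignment gives $V_{\rm rob}\asymp d_2$. The path $T_t=T^\star+tH/V_{\rm rob}$ therefore stays in $\mathcal B(\delta)$ for $|t|\le t_0=c\min\{\delta,\varepsilon_n^{3/4}\}$. Along it, $\psi(T_t)=\psi(T^\star)+t+O(t^2)$ by (A.2), and the Fisher information is $n(1+O(t_0))/V_{\rm rob}$. The van Trees and triangle inequalities give
$$\mathcal R_n(\delta)\ge\{n(1+Ct_0)/V_{\rm rob}+10/t_0^2\}^{-1/2}-Ct_0^2 .$$
This is at least $c\varepsilon_n$ when $\varepsilon_n\le\delta\le\delta_0$. It equals $(1-o(1))\sqrt{V_{\rm rob}/n}$ when $\varepsilon_n\ll\delta$. ∎

### B.2. Proof of Proposition 3.2

The maximum of $2\langle g,M\rangle-\langle M,GM\rangle$ is $V_{\rm rob}$ over $\mathcal H$, attained only at $G^+g$. Over $\mathbb T$ it is $V_{\rm eff}$. Equality for every $g\in\mathbb T$ thus means $G^+\mathbb T\subset\mathbb T$. As $G$ is self-adjoint and invertible on $\mathcal H$, this is equivalent to commutation.

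The whitened influence function has the form $w(X)\{Y-\sigma(\langle T^\star,X\rangle)\}$, with $w$ chosen so that $\mathbb E[wIX]=g$. Here $I$ is evaluated at $\langle T^\star,X\rangle$. By Cauchy–Schwarz,
$$V_{\rm rob}=\mathbb E[wI\langle H,X\rangle]\le\sqrt{V_{\rm ws}V_{\rm rob}}.\qquad∎$$

### B.3. Proof of Theorem 3.4

Take $u,\gamma,s$ from Assumption 2.2. We treat the minus sign. For the plus sign, apply the constructions to $-s$ and negate the result, using $\sigma(-\eta)=1-\sigma(\eta)$. Incoherence gives $\|P_U\gamma\|_1\le C$ and $\|P_U\gamma\|\le C/\sqrt{d_1}$.

**Step 1: a mixture bound.** Let $h\le\delta$. Let $s^0$ be deterministic and let $Z$ have independent coordinates, with
$$\|s^0-s\|_\infty+\|Z\|_\infty\le h/2 .$$
Form $T^0$ and $T^Z$ by replacing column $u$ of $T^\star$ with the centered versions of $s^0$ and $s^0+Z$. Both lie in $\mathcal B(h)$. Put
$$D_x(Z)=\sigma(\langle T^Z,x\rangle)-\sigma(\langle T^0,x\rangle),\qquad\beta=\max_x|\mathbb ED_x(Z)| .$$

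Let $P^0$ be the law of the data under $T^0$, and $\bar P$ the mixture law under $T^Z$. With $Z'$ an independent copy of $Z$,
$$1+\chi^2(\bar P,P^0)=\mathbb E(1+F)^n\le\mathbb Ee^{nF},\qquad F=\sum_x\pi(x)\frac{D_x(Z)D_x(Z')}{I(\langle T^0,x\rangle)}.$$
Only category $u$ contributes, so $\mathbb EF\le C\beta^2/d_2$. Changing one pair $(Z_a,Z_a')$ affects comparisons of total probability at most $C/d^\star$, and so changes $F$ by at most $Ch^2/d^\star$. McDiarmid's inequality gives
$$1+\chi^2(\bar P,P^0)\le\exp\{Cn\beta^2/d_2+Ch^4/\zeta_n^2\}. \tag{B.1}$$
By (A.3) and Chebyshev's inequality, with probability at least $0.9$,
$$|\psi(T^Z)-\psi(T^0)|\ge\ell:=|\gamma^\top P_U\mathbb EZ|-Ch/\sqrt{d_1}. \tag{B.2}$$

Suppose the exponent in (B.1) is small enough that the total variation distance is at most $0.1$. Take an interval with coverage $0.95$ on $\mathcal B(\delta)$. Under $\bar P$, it contains a point at distance at least $\ell$ from $\psi(T^0)$ with probability at least $0.85$. Under $P^0$, it therefore contains both such a point and $\psi(T^0)$ with probability at least $0.7$.

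Apply this to $\hat\psi\pm\sqrt{20}R$, where $R$ is the maximal root mean squared error of $\hat\psi$. We obtain $\mathcal R_n(\delta)\ge c\ell$.

**Step 2: bounded gamma perturbations.** We prove part 1. By Theorem 3.1 we may assume $f_n\ge\varepsilon_n$. For a small constant $c_1$, set
$$h=c_1\min\{\delta,\zeta_n^{1/2}\},\qquad\lambda=400e^Bk/h^2,\qquad\alpha_a=\lambda e^{s_a}.$$

Let $W$ be gamma with shape and rate $\alpha=\alpha_a$. Let $\tilde W$ follow its $k$-point Gauss quadrature rule, a probability law with the same moments through order $2k-1$. The atoms of $\alpha\tilde W$ are the eigenvalues of the Laguerre Jacobi matrix (Golub and Welsch, 1969). This tridiagonal matrix has diagonal entries $\alpha+2i$ for $0\le i<k$, and off-diagonal entries $\sqrt{i(\alpha+i-1)}$ for $1\le i<k$. Since $\alpha\ge400k/h^2$, Gershgorin's theorem gives
$$|\tilde W-1|\le5\sqrt{k/\alpha}\le h/4 .$$

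Let $Q$ be the monic polynomial of degree $k$ that vanishes at the atoms of $\tilde W$. With $(\alpha)_k$ the rising factorial, the Laguerre formulas give
$$|Q(0)|=(\alpha)_k/\alpha^k,\qquad\mathbb EQ(W)^2=k!\,(\alpha)_k/\alpha^{2k}.$$
For $y>0$, the function $\{1-Q(w)^2/Q(-y)^2\}/(w+y)$ is a polynomial in $w$ of degree $2k-1$. It agrees with $1/(w+y)$ at the atoms. Also $|Q(-y)|\ge|Q(0)|$, because the atoms are positive. Therefore
$$0\le\mathbb E\frac y{W+y}-\mathbb E\frac y{\tilde W+y}=\mathbb E\frac{y\,Q(W)^2}{(W+y)Q(-y)^2}\le\frac{k!}{(\alpha)_k}\le h^{2k}. \tag{B.3}$$

Take $s^0=s$ and independent $Z_a=\log\tilde W_a$. In (3.2) we may write $S_a=x_aW_a$. Replace $W_a$ and then $W_b$ by their quadrature versions, applying (B.3) conditionally on the other variable. This gives $\beta\le2h^{2k}$.

Since $h^k\le\delta^k\le d_2/n$, the exponent in (B.1) is at most $Cc_1^4$. Fix $c_1$ to make it small enough.

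The variable $\tilde W_a$ has mean $1$ and variance $1/\alpha_a$, and it is within $h$ of $1$. Expanding the logarithm gives
$$\mathbb EZ_a=-\frac{e^{-s_a}}{2\lambda}+O(h/\lambda),\qquad\text{so}\qquad\ell\ge\frac{c\,h^2}k-\frac{Ch}{\sqrt{d_1}}.$$
The condition $f_n\ge\varepsilon_n$ implies $h\ge c_1d_1^{-1/4}$. Also $k\le C\log d_1$ and $d_1\ge\delta_0^{-2}$. For small $\delta_0$ the first term dominates, so $\ell\ge cf_n$. As $T^0=T^\star$, Step 1 proves part 1.

**Step 3: an exact bounded perturbation.** For part 2, put
$$h=c_1\delta,\qquad N=\lceil4e^B/h\rceil,\qquad N_a=\lceil Ne^{s_a}\rceil,\qquad s_a^0=\log(N_a/N).$$
Then $\|s^0-s\|_\infty\le h/4$. Independently over $a$, let $S_a$ be a sum of $N_a$ independent variables uniform on $\{1-h/8,1+h/8\}$. Put $Z_a=\log(S_a/N_a)$, so that $|Z_a|\le h/4$.

Exchangeability of the $N_a+N_b$ summands gives
$$\mathbb E\frac{S_a}{S_a+S_b}=\frac{N_a}{N_a+N_b}.$$
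Hence $\beta=0$. Because $\delta^2\le\zeta_n$, the exponent in (B.1) is again at most $Cc_1^4$. Finally,
$$\mathbb EZ_a=-\frac{h^2e^{-s_a}}{128N}(1+O(h)).$$
Thus $\ell\ge ch^3-Ch/\sqrt{d_1}\ge c'\delta^3$ when $d_1\ge C\delta^{-4}$. ∎

## Appendix C. Proofs for Section 4

Assumption 4.1 holds throughout. We may take $d_1$ large, since otherwise $\zeta_n\ge c$ and Theorem 4.2 is trivial.

### C.1. Weights and sample splitting

**Lemma C.1.** The eigenvalues of $\mathcal G_a$ lie in $[c,C]$.

*Proof.* The upper bound is immediate. For a unit vector $v$, factor $v^\top\varphi(p)=A\prod_i(p-t_i)$ over $\mathbb C$. There are at most $J-1$ roots. Since the $\varphi_j$ form a basis, $|A|\prod_i(1+|t_i|)\ge c$.

Put $\eta=\omega I(2B)/2$. If $p\in[0,1]$ is at distance at least $\eta$ from every $\mathrm{Re}\,t_i$, then $|p-t_i|\ge c(1+|t_i|)$ for all $i$. Hence $|v^\top\varphi(p)|\ge c$. By Assumption 4.1, each root excludes at most $d_1/(2J)$ of the values $p_{ab}$. At least $d_1/2-1$ opponents remain, each with weight $d^\star\pi_{ab}I_{ab}\ge c/d_1$. ∎

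Draw a Poisson number with mean $n-n^{2/3}$ and use that many observations. If it exceeds $n$, return zero. Our final estimators are bounded, so this changes the mean squared error by at most $Ce^{-cn^{1/3}}$, which is negligible. Random thinning then gives independent Poisson *folds*, within which different categories are independent.

On a fold of mean size $\nu$, estimate $\rho_i(a)$ by
$$\hat\rho_i(a)=\frac{d^\star}\nu\sum_{\text{votes between }a\text{ and some }b\text{ in category }u}w^{(i)}_{ab}\,(\mathbf 1\{a\text{ wins}\}-p_{ab}).$$
This is unbiased. With $\tau=d^\star/\nu$, the Poisson variance formula gives, for any $v\in\mathbb R^{d_1}$,
$$\mathrm{Var}(v^\top\hat\rho_i)\le\frac{C(d^\star)^2}\nu\sum_{a<b}\pi_{ab}(v_a^2+v_b^2)\le C\tau\|v\|^2. \tag{C.1}$$

### C.2. Estimating the powers of the error

**Lemma C.2.** Suppose $1\le\tau\le\sqrt{d_1}$. From the votes in category $u$ in a fold of mean size $d^\star/\tau$, one can construct $\hat\xi_1,\dots,\hat\xi_J$ with
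$$\|\mathbb E\hat\xi_j-z^j\|_\infty\le C\delta^{J+1},\qquad\|\mathrm{Cov}(\hat\xi_j)\|\le C\tau^2 .$$

*Proof.* Call a known matrix *averaging* if its entries are $O(1/d_1)$, and *stable* if its induced $\ell_2$ and $\ell_\infty$ norms are $O(1)$. Call a map of $\xi=(\xi_1,\dots,\xi_J)$ *admissible* if it is a sum of $O(1)$ terms of the forms
$$D(\xi_j\circ K\xi_l),\qquad D(K\xi_l\circ K'\xi_{l'}),\qquad D(\xi_j\circ K\xi_l\circ K'\xi_{l'}),$$
with $D$ stable and $K,K'$ averaging. Remainders below are in sup norm.

**Step 1: the equation.** Substitute (4.1) into (4.2) and expand $(z_a-z_b)^j$. By the definition of $\mathcal G_a$, the terms free of $z_b$ sum to $z_a^i$. So for $1\le i\le J$,
$$\rho_i=z^i+\sum_{j\ge0,\ l\ge1,\ j+l\le J}z^j\circ K_{ijl}z^l+O(\delta^{J+1}), \tag{C.2}$$
with averaging matrices $K_{ijl}$.

Multiply two such expansions, merge the unaveraged powers of $z$, and discard terms of total degree above $J$. With $\xi_j=z^j$, we get for $2\le i\le J$
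$$z^i=y_i+\Phi_i(\xi)+O(\delta^{J+1}),\qquad y_i=\rho_1\circ\rho_{i-1}, \tag{C.3}$$
where $\Phi_i$ is admissible. The same expansion with unit weights gives
$$\rho_0=d^\star G_uz+\sum_{j=2}^JD_jz^j+\Phi_0(\xi)+O(\delta^{J+1}).$$
Here $\Phi_0$ is admissible. Each $D_j$ is a bounded diagonal matrix plus an averaging matrix, and hence is stable.

Now $z\perp\mathbf 1$, and $(d^\star G_u)^+$ is stable by Lemma A.2. Substituting (C.3) and solving for $z$ gives the first component of (4.3), with $\Phi_1$ admissible and
$$y_1=(d^\star G_u)^+\Big(\rho_0-\sum_{j=2}^JD_jy_j\Big).$$

**Step 2: bias.** Set $\xi^{(0)}=0$ and $\xi^{(t+1)}=y+\Phi(\xi^{(t)})$. On a sup-norm ball of radius $O(\delta)$ about zero, an admissible map has Lipschitz constant $O(\delta)$. Induction gives $\|\xi^{(t)}-\xi\|_\infty\le C\delta^{t+1}$ for $t\le J$.

**Step 3: covariance.** For independent random vectors $A,A'$,
$$\mathrm{Cov}(A\circ A')=\mathrm{Cov}(A)\circ\mathbb E[A'A'^\top]+\mathrm{Cov}(A')\circ(\mathbb EA)(\mathbb EA)^\top .$$
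By the Schur product theorem,
$$\|\mathrm{Cov}(A\circ A')\|\le\|\mathrm{Cov}A\|\max_a\mathbb E(A'_a)^2+\|\mathrm{Cov}A'\|\,\|\mathbb EA\|_\infty^2. \tag{C.4}$$
Estimate the factors of each $y_i$ on separate subfolds. By (C.1) and (C.4), the result is unbiased and has covariance norm $O(\tau^2)$.

Suppose each component of $\xi^{(t)}$ has an unbiased estimator with covariance norm $O(\tau^2)$. Multiplying by an averaging matrix preserves this bound. It also makes each coordinate's variance $O(\tau^2/d_1)=O(1)$.

Use independent copies for the factors in $\Phi(\xi^{(t)})$, and apply (C.4) with the averaged factors as $A'$. Then $\xi^{(t+1)}$ also has an unbiased estimator with covariance norm $O(\tau^2)$. Reaching $t=J$ takes a number of subfolds that depends only on $J$. ∎

### C.3. Proof of Theorem 4.2

Let $\kappa=\zeta_n+\delta^{J+1}$. We may assume that $\kappa$ is below a small constant, since the target is bounded. Apply Lemma C.2 in every category on each of $4J+2$ equal folds. This gives independent copies of a matrix $\hat T$ with independent columns and
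$$\|\mathbb E\hat T-T\|_\infty\le C\delta^{J+1},\qquad\mathrm{Var}\langle M,\hat T\rangle\le Cd_1\zeta_n^2\|M\|_F^2\quad\text{for all }M .$$

Say that a random $d_i\times r$ matrix $\hat W$ *tracks* $W$ if every row of $\hat W-W$ has $L^2$ norm at most $C\kappa/\sqrt{d_i}$. Suppose $\|W\|_F\le C$, and $\hat W$ has $d_2$ rows, tracks $W$ and is independent of $\hat T$. In
$$\hat T\hat W-TW=(\hat T-\mathbb E\hat T)\hat W+(\mathbb E\hat T-T)\hat W+T(\hat W-W),$$
the rows of the three terms have $L^2$ norms at most $C\zeta_n\sqrt{d_1}$, $C\delta^{J+1}\sqrt{d_2}$ and $C\kappa\sqrt{d_2}$. So $\hat T\hat W/\sqrt{d^\star}$ tracks $\bar TW$. The same argument applies to $\hat T^\top$, where all three bounds are at most $C\kappa\sqrt{d_1}$.

Use the notation of Lemma A.1 with $t=J$. Starting from $V$, use $2J+1$ copies to obtain $\hat A$ tracking $\bar TV_t$. Starting from $U$, use the other copies to obtain $\hat U$ tracking $U_t$ and $\hat B$ tracking $\bar T^\top U_t$. By independence, $\hat M=\hat U^\top\hat A$ is within $C\kappa$ of $M_t$ in $L^2$.

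Estimate entry $(a,u)$ of $[T]_r$ by
$$(\sqrt{d_1}\hat A_{a\cdot})\,\hat M^{-1}(\sqrt{d_2}\hat B_{u\cdot})^\top,$$
clipped to $[-B-1,B+1]$, or by zero if $\hat M$ is singular. This interval contains the true entry by (A.2).

The estimate is a bounded function of its three factors. By Lemma A.1, it is Lipschitz on a ball of fixed radius around their true values. Its deviation from its value there is therefore at most $C$ times the deviation of the factors. Together with (A.1), this bounds each entry's $L^2$ error by $C\kappa$. The bound $\|\Gamma\|_1\le C_\psi$ completes the proof. ∎

## Appendix D. Proofs for Section 5

### D.1. Proof of Proposition 5.1

We use the standard oracle inequality for least squares over a finite class $\mathcal F$ of $[0,1]$-valued functions, which follows from Bernstein's inequality and a union bound. If $f$ is the regression function, then with probability at least $1-\eta$,
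$$\|\hat f-f\|_{L^2(\pi)}^2\le C\min_{f'\in\mathcal F}\|f'-f\|_{L^2(\pi)}^2+C\log(|\mathcal F|/\eta)/n .$$
Put $\epsilon=\delta+\varepsilon_n\sqrt{\log d_2}$ and split the sample into three equal parts. All nets below have sup-norm radius $1/d_2$. The following bounds hold jointly with probability at least $1-1/d_2$.

**Global fit.** The class $\mathcal M$ has a net of log-cardinality $O(d_2\log d_2)$. Least squares on the first part gives $\hat L=\hat U\hat\Sigma\hat V^\top\in\mathcal M$ with $\|\hat L-T^\star\|_F\le C\epsilon\sqrt{d^\star}$. Its singular subspaces are within $C\epsilon$ of those of $T^\star$.

**Rows and columns.** Use the second part. For each $a$, fit the votes involving $a$ by $\sigma(w_u-\hat L_{b,u})$, with $w$ in a net of the bounded vectors in the span of $\hat V$. The net has log-cardinality $O(\log d_2)$.

The projection of row $a$ of $T^\star$ onto this span is bounded, by incoherence, and is within $C\epsilon\sqrt{d_2}$ of that row. These votes have total probability of order $1/d_1$, and the opponents' offsets have root mean square error $O(\epsilon)$. So the fitted rows form a matrix $R$ with $\|R_{a\cdot}-T^\star_{a\cdot}\|\le C\epsilon\sqrt{d_2}$. Fitting each category within the span of $\hat U$ likewise gives $R'$ with $\|R'_{\cdot u}-T^\star_{\cdot u}\|\le C\epsilon\sqrt{d_1}$.

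**Entries.** The identity $T^\star=(T^\star\hat V)(\hat U^\top T^\star\hat V)^{-1}(\hat U^\top T^\star)$ now gives
$$\|R\hat V\hat\Sigma^{-1}\hat U^\top R'-T^\star\|_\infty\le C\epsilon .$$
Among the matrices in $\mathcal M$ that satisfy Assumption 4.1, choose one whose sup-norm distance to this estimate is within $\epsilon$ of the infimum. It is a valid center within $C\epsilon$ of $T$.

Apply the clipped estimator of Appendix B.1 with this center to the third part if $\delta^2\le\zeta_n$, and Algorithm 1 otherwise. Neither upper bound requires alignment or exposure. The sample size condition gives $\epsilon^2\le C(\delta^2+\varepsilon_n)$, and in the second case $\epsilon\le C\delta$. The failure event adds at most $C/d_2\le C\varepsilon_n^2$ to the mean squared error. ∎

### D.2. Proof of Theorem 5.2

Write $\mathcal G_{(u)}$ for the matrix $\mathcal G_1$ of category $u$. Substituting $p=\sigma(\eta)$ shows that $\int_0^1\varphi_j(p)\,dp=\mathbf 1\{j=1\}$. Hence
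$$v_J(u)=d^\star(\mathcal G_{(u)}^{-1})_{11}\asymp d^\star,\qquad V_J\asymp d_1 .$$
The hypotheses imply $\delta\to0$, $\zeta_n\to0$, $d_1\to\infty$ and $\tau_n:=d^\star/n\to\infty$.

**Upper bound.** In one category, let $x=(z_1^i)_{1\le i\le J}$ and $\rho=(\rho_i(1))_{1\le i\le J}$. The first coordinate of (C.2) reads
$$\rho=x+\theta+\Theta x+O(\delta^{J+1}).$$
The entries of the vector $\theta$ and the matrix $\Theta$ are sums of terms $(Kz^l)_1$, so they are $O(\delta)$. Therefore
$$x=\sum_{t=0}^{J-1}(-\Theta)^t(\rho-\theta)+O(\delta^{J+1}).$$

Estimate the term $\rho$ at $t=0$ on a fold of mean size $(1-o(1))n$. The variance of its first coordinate is
$$(1+o(1))\frac{(d^\star)^2}n\sum_{b\ne1}\pi_{1b}I_{1b}(w^{(1)}_{1b})^2=(1+o(1))\frac{v_J(u)}n\asymp\tau_n .$$

Estimate every other factor on its own fold of mean size $n/m$, where $m\to\infty$ slowly. By Lemma C.2, the estimates of $\theta$ and $\Theta$ have bias $O(\delta^{J+1})$ and second moment $O(\delta^2+m^2\zeta_n^2)$. By (C.1), those of $\rho$ have second moment $O(m\tau_n)$. The remaining terms thus have total variance
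$$O\{m\tau_n(\delta^2+m^2\zeta_n^2)\}=o(\tau_n).$$
Average the resulting estimates of $z_1$ over the independent categories, add $\bar\psi(T^\star)$, and clip to $[-B-1,B+1]$. The mean squared error is at most $(1+o(1))V_J/n+O(\delta^{2J+2})$, as required.

**Lower bound.** Put $\beta_u=(d_1/V_J)\,\mathcal G_{(u)}^{-1}e_1\in\mathbb R^J$. These vectors are bounded, and
$$\frac1{d_2}\sum_u\beta_{u,1}=1,\qquad\frac1{d^\star}\sum_u\beta_u^\top\mathcal G_{(u)}\beta_u=\frac1{V_J}. \tag{D.1}$$
Let $\nu_u$ be the signed measure on $\{i\delta/J:0\le i\le J\}$ with mass zero and $j$th moment $\beta_{u,j}$ for $1\le j\le J$. Inverting a fixed Vandermonde matrix shows that its total variation is $O(\delta^{-J})$. Thus, for smooth $f$,
$$\int f\,d\nu_u=\sum_{j=1}^J\beta_{u,j}\frac{f^{(j)}(0)}{j!}+O\Big(\delta\sup_{[0,\delta]}|f^{(J+1)}|\Big). \tag{D.2}$$

For $|t|\le t_0=c\delta^J$, the uniform law on these points plus $t\nu_u$ is a positive probability law. Draw independent $Z_u$ from these laws, and set
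$$T=T^\star+(e_1-\mathbf 1/d_1)Z^\top\in\mathcal B(\delta).$$
By (D.1),
$$\bar\psi(T)=\bar\psi(T^\star)+(1-1/d_1)(\delta/2+t)$$
up to an $L^2$ error of at most $\delta/\sqrt{d_2}=o(\sqrt{d_1/n})$.

We bound the Fisher information about $t$ in the mixture. Given the design points, the categories are independent. Let $N_u$ count the votes in category $u$ that involve model 1. The other votes carry no information.

If $N_u=1$ and the opponent is $b$, then by (D.2) the category contributes $I_{1b}\{\beta_u^\top\varphi(p_{1b})\}^2+O(\delta)$. By (D.1), the expected total from such categories is at most $n/V_J+O(\delta n/d_1)$.

If $N_u\ge2$, the likelihood of these votes, as a function of $Z_u$, is at least $c^{N_u}$. Its first $J+1$ derivatives are at most $C^{N_u}$. By (D.2), the contribution is at most $C^{N_u}$. Since $\mathbb P(N_u=i)\le(C/\tau_n)^i/i!$, the expected total from these categories is $O(d_2/\tau_n^2)=o(n/d_1)$.

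The information is therefore at most $(1+o(1))n/V_J$, uniformly in $t$. Also $t_0^{-2}=o(n/d_1)$. The van Trees and triangle inequalities give $\bar{\mathcal R}_n(\delta)^2\ge(1-o(1))V_J/n$. ∎
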